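# A counting proof of spectral clustering consistency for networks observed through edge nominations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each node of a network reports only some of its connections, communities can still be estimated by clustering the right singular vectors of the observed adjacency matrix. Li, Levina and Zhu (2020) proved that this method is consistent down to logarithmic degrees. The difficult part of their argument is a quoted bound on the spectral norm of a sparse random matrix. We give a short, self-contained proof of their theorem, including that bound. The main step is a count of closed walks. All walks with the same starting point and edge multiplicities are equally likely under a suitable Markov chain, so their number is at most the reciprocal of that probability. The proof uses no nets, discrepancy estimates, Gaussian comparison or concentration of measure. It gives the original rate and failure probability with an explicit constant, and does not require balanced communities. A separate argument recovers the exact recovery theorem of the same paper.

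## 1 Introduction

Spectral clustering is a standard way of finding communities in a network, and its behavior under the stochastic block model is well understood (Rohe et al., 2011; Lei and Rinaldo, 2015). Many networks, however, are assembled from reports made by the nodes, and each node has its own way of deciding which connections to mention. Li, Levina and Zhu (2020) proposed a general model for such data. Their main result, Theorem 1 of that paper, bounds the proportion of nodes misclustered when $K$-means is applied to the leading right singular vectors.

Their proof follows Lei and Rinaldo (2015). It computes the population singular vectors and then quotes three results: a perturbation bound, a lemma on approximate $K$-means, and the estimate

$$
\|A-\mathbb EA\|=O(\sqrt d)\qquad\text{when}\qquad d:=n\max_{i,j}\mathbb EA_{ij}\ge C_0\log n. \tag{1}
$$

Here $A$ is the $n\times n$ adjacency matrix. Most of the difficulty lies in (1). The matrix Bernstein inequality gives only $O(\sqrt{d\log n})$, which would cost a logarithm in both the hypothesis and the conclusion of the theorem.

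There are several routes to estimates of this kind. Feige and Ofek (2005) and Lei and Rinaldo (2015) use the method of Kahn and Szemerédi (Friedman et al., 1989), which combines a net of the sphere, a division into light and heavy pairs, and a discrepancy analysis. Zhou and Zhu (2026) give a recent treatment that extends to tensors. Le et al. (2017) use Grothendieck–Pietsch factorization and a decomposition of the graph. Another line of work starts from the trace method of Füredi and Komlós (1981) and includes the theorem of Seginer (2000) for identically distributed entries. Recently Meller (2026), extending Fang (2026), bounded trace moments for entries with regularly growing moments, using an operator on a space of polynomials, a polynomial moment inequality and a net.

The closest work to ours, and the simplest earlier route to (1) that we know, is that of Bandeira and van Handel (2016); see also Latała et al. (2018). After symmetrization, they compare trace moments with those of a smaller Gaussian matrix, which they control by Slepian's lemma and Gaussian concentration. They remark that a purely combinatorial treatment would be nontrivial, because moments of very high order occur.

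We show that a direct count is short if one is content with absolute constants. For prescribed numbers of visits to the vertices, there are at most $(4eq)^q$ closed walks of length $2q$ from a given vertex that use no edge exactly once. Summing over the numbers of visits then takes only a geometric series. The devices involved are classical. Sorting walks by their visits to vertices appears, for example, in Sinai and Soshnikov (1998). Counting sequences through their probability under an empirical Markov chain is the method of types (Davisson et al., 1981; Csiszár, 1998). Our contribution is to combine them into a proof of (1), which we have not seen done elsewhere.

For the deterministic step we compare the projections associated with the true and estimated partitions. This viewpoint comes from earlier work on clustering (Bach and Jordan, 2006; Meilă, 2012; Sinop, 2016). Here it gives exactly the loss in the theorem, without computing or aligning population singular vectors.

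Section 2 recalls the model and the algorithms. Section 3 states the results, and Section 4 discusses the scope of the method. Complete proofs are in the Appendix, where Sections A.1 and A.2 make up the entire proof of the main theorem.

## 2 Community detection in networks with edge nominations

### 2.1 The general nomination model

There are $n\ge2$ nodes with fixed labels $c_i\in[K]=\{1,\dots,K\}$. Community $k$ is $G_k=\{i:c_i=k\}$, of size $n_k\ge1$. An edge from $i$ to $j$ exists with probability $B_{c_ic_j}$. If it exists, node $i$ reports it with probability $f_i(B_{c_ic_j})$, where $f_i:[0,1]\to[0,1]$ is arbitrary. The observed adjacency matrix $A$ has independent Bernoulli entries with means

$$
P_{ij}=B_{c_ic_j}\,f_i(B_{c_ic_j}),\qquad i,j\in[n]. \tag{2}
$$

These two matrices are called $\tilde A$ and $\tilde P$ in Li et al. (2020). The only feature of (2) that we need is that each row of $P$ is constant on each community.

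We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Set

$$
X=A-P,\qquad p=\max_{i,j}P_{ij},\qquad d=np,\qquad \sigma=\sigma_K(P),
$$

where $\sigma_K$ is the $K$th largest singular value. We assume $\sigma>0$, as the signal conditions of Li et al. (2020) require.

### 2.2 Clustering by right singular vectors

Let $\widehat U\widehat D\widehat V^T$ be a rank-$K$ truncated singular value decomposition of $A$. Li et al. (2020) study two ways of clustering the rows of $\widehat V$.

**Algorithm 1 (Right SC).** Return a partition $\widehat G_1,\dots,\widehat G_K$ of the rows of $\widehat V$ whose $K$-means cost is at most $1+\epsilon$ times the minimum.

The cost of a partition is the sum of squared distances from the rows to their cluster means. Empty clusters are allowed.

**Algorithm 2 (Right SMST).** Form a Euclidean minimum spanning tree on the rows of $\widehat V$, delete its $K-1$ longest edges, and return the components.

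## 3 Theoretical properties

### 3.1 Consistency of community detection

We begin with the main theorem.

**Theorem 1 (Consistency of Right SC).** Under model (2), suppose that $d\ge C_0\log n$ for some $C_0>0$. Put $C_1=5000(2+\epsilon)(1+C_0^{-1})$. If

$$
\frac{Kd}{\sigma^2}\le\frac1{C_1},
$$

then with probability at least $1-n^{-1}$ the clusters returned by Algorithm 1 can be relabeled so that

$$
\sum_{k=1}^K\frac{|G_k\setminus\widehat G_k|}{n_k}\le C_1\frac{Kd}{\sigma^2}.
$$

This contains Theorem 1 of Li et al. (2020). That statement also assumes $\min_kn_k\ge\kappa'n$ and lets $C_1$ depend on $\kappa'$. As in the undirected result of Lei and Rinaldo (2015), no such assumption is needed.

### 3.2 Exact recovery

For completeness we also prove the second community detection result of Li et al. (2020). It plays no part in the proof of Theorem 1.

**Theorem 2 (Exact recovery by Right SMST).** Under model (2), if $\sigma^4\ge10^7Kd^3\log n$, then Algorithm 2 returns the true partition with probability at least $1-n^{-1}$.

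The hypotheses of their Theorem 2 include $\sigma\ge\gamma d$ for a constant $\gamma>0$, and

$$
\sqrt{\frac{\log n}{d}}\cdot\sqrt n\max_i\|V_{i\cdot}\|\to0,
$$

where $V$ holds the $K$ leading right singular vectors of $P$. Since $\sqrt n\max_i\|V_{i\cdot}\|\ge\|V\|_F=\sqrt K$, these give $Kd^3\log n/\sigma^4\le K\log n/(\gamma^4d)\to0$. Our condition therefore holds for large $n$, and their theorem follows.

Their proof quotes the entrywise perturbation theory of Lei (2019). Ours uses a Neumann series with moment bounds on its terms, an approach due to Erdős et al. (2013) and developed by Eldridge et al. (2018) and Mao et al. (2021).

## 4 Discussion

The proof of Theorem 1 rests on Markov's inequality, the inequality $e^t-t\le e^{t^2}$, and basic linear algebra. The walk count holds for every moment order, so a single calculation covers all densities. It also allows odd edge multiplicities, which is why no symmetrization is needed. The proofs apply unchanged to independent edge weights in $[0,1]$ with the same mean structure.

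As a result about random matrices, our norm bound is weaker than that of Bandeira and van Handel (2016). Its constant is not sharp, and it uses the largest entry variance in place of row and column sums of variances. Neither refinement enters Theorem 1. We have not revisited the results of Li et al. (2020) for their parametric submodel, including parameter estimation.

## References

Bach, F. R. and Jordan, M. I. (2006). Learning spectral clustering, with application to speech separation. *Journal of Machine Learning Research* 7.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability* 44, 2479–2506.

Csiszár, I. (1998). The method of types. *IEEE Transactions on Information Theory* 44.

Davisson, L. D., Longo, G. and Sgarro, A. (1981). The error exponent for the noiseless encoding of finite ergodic Markov sources. *IEEE Transactions on Information Theory* 27.

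Eldridge, J., Belkin, M. and Wang, Y. (2018). Unperturbed: spectral analysis beyond Davis–Kahan. *Algorithmic Learning Theory*. arXiv:1706.06516.

Erdős, L., Knowles, A., Yau, H.-T. and Yin, J. (2013). Spectral statistics of Erdős–Rényi graphs I: Local semicircle law. *Annals of Probability* 41, 2279–2375.

Fang, Y. (2026). Dimension-free spectral norm bound for weighted Rademacher matrices. Preprint, as cited in Meller (2026).

Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms* 27.

Friedman, J., Kahn, J. and Szemerédi, E. (1989). On the second eigenvalue of random regular graphs. *ACM Symposium on Theory of Computing*.

Füredi, Z. and Komlós, J. (1981). The eigenvalues of random symmetric matrices. *Combinatorica* 1.

Latała, R., van Handel, R. and Youssef, P. (2018). The dimension-free structure of nonhomogeneous random matrices. *Inventiones Mathematicae* 214, 1031–1080.

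Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures & Algorithms* 51.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Annals of Statistics* 43.

Lei, L. (2019). Unified $\ell_{2\to\infty}$ eigenspace perturbation theory for symmetric random matrices. arXiv:1909.04798.

Li, T., Levina, E. and Zhu, J. (2020). Community models for networks observed through edge nominations. arXiv:2008.03652.

Mao, X., Sarkar, P. and Chakrabarti, D. (2021). Estimating mixed memberships with sharp eigenvector deviations. *Journal of the American Statistical Association* 116.

Meilă, M. (2012). Local equivalences of distances between clusterings—a geometric perspective. *Machine Learning* 86.

Meller, R. (2026). Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522.

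Rohe, K., Chatterjee, S. and Yu, B. (2011). Spectral clustering and the high-dimensional stochastic blockmodel. *Annals of Statistics* 39.

Seginer, Y. (2000). The expected norm of random matrices. *Combinatorics, Probability and Computing* 9.

Sinai, Ya. and Soshnikov, A. (1998). Central limit theorem for traces of large random symmetric matrices with independent matrix elements. *Boletim da Sociedade Brasileira de Matemática* 29.

Sinop, A. K. (2016). How to round subspaces: a new spectral clustering algorithm. *ACM–SIAM Symposium on Discrete Algorithms*. arXiv:1503.00827.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT* 12.

Zhou, Z. and Zhu, Y. (2026). Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520.

## Appendix A. Proofs

### A.1 Concentration of the adjacency matrix

Consider the complete bipartite graph whose $2n$ vertices are the rows and columns of $X$. Fix an integer $q\ge1$. A closed walk

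$$
i_1\to j_1\to i_2\to j_2\to\cdots\to i_q\to j_q\to i_1
$$

has *visit counts* $a_i=|\{s\in[q]:i_s=i\}|$ and $b_j=|\{s\in[q]:j_s=j\}|$. Its *edge count* $m_{ij}$ is the number of steps between row $i$ and column $j$, in either direction. Thus

$$
\sum_ia_i=\sum_jb_j=q,\qquad \sum_jm_{ij}=2a_i,\qquad\sum_im_{ij}=2b_j. \tag{3}
$$

Call the walk *admissible* if no $m_{ij}$ equals $1$.

**Lemma 1.** At most $(4eq)^q$ admissible walks have a given starting row and given visit counts.

*Proof.* Put $t_{ij}=\sqrt{a_ib_j/q}$, so that $\sum_{i,j}t_{ij}^2=q$.

First fix the edge counts $m$ as well. On the visited vertices, run the Markov chain that begins at the starting row, moves from row $i$ to column $j$ with probability $m_{ij}/(2a_i)$, and moves from column $j$ to row $i$ with probability $m_{ij}/(2b_j)$. These are transition probabilities by (3).

Each walk under consideration leaves row $i$ exactly $a_i$ times and column $j$ exactly $b_j$ times. The chain therefore follows it with probability

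$$
\frac{\prod_{i,j}m_{ij}^{m_{ij}}}{\prod_i(2a_i)^{a_i}\prod_j(2b_j)^{b_j}}
=\prod_{i,j}\Big(\frac{m_{ij}}{2\sqrt{a_ib_j}}\Big)^{m_{ij}}
=(4q)^{-q}\prod_{i,j}\Big(\frac{m_{ij}}{t_{ij}}\Big)^{m_{ij}}.
$$

Both equalities use (3), and factors with exponent zero are read as $1$. Distinct walks are disjoint events, so their number is at most the reciprocal of this probability. Since $k^k\ge k!$, it is at most $(4q)^q\prod_{i,j}t_{ij}^{m_{ij}}/m_{ij}!$.

Now sum this bound, letting each $m_{ij}$ range freely over $\{0,2,3,\dots\}$. The result is

$$
(4q)^q\prod_{i,j}\big(e^{t_{ij}}-t_{ij}\big)\le(4q)^q\prod_{i,j}e^{t_{ij}^2}=(4eq)^q.
$$

The inequality $e^t-t\le e^{t^2}$ is immediate for $t\ge1$, and follows from $e^t\le1+t+t^2$ for $0\le t\le1$. ∎

**Lemma 2.** With probability at least $1-n^{-2}$, we have $\|X\|<25\sqrt{d+\log n}$.

*Proof.* Expanding the trace gives

$$
\mathbb E\|X\|^{2q}\le\mathbb E\operatorname{tr}\big[(XX^T)^q\big]=\sum_{\text{closed walks}}\ \prod_{i,j}\mathbb EX_{ij}^{m_{ij}}.
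$$

Since $\mathbb EX_{ij}=0$, only admissible walks contribute. For $k\ge2$ we have $|\mathbb EX_{ij}^k|\le\mathbb EX_{ij}^2\le p\le1$. A walk that visits $v$ distinct vertices uses at least $v-1$ distinct edges, so it contributes at most $p^{v-1}$. Here $v=v(a,b)$ is the number of nonzero visit counts.

Fix the starting row and sum $p^{v(a,b)-1}$ over the possible visit counts. The $2n$ counts total $2q$, and the count of the starting row is positive. Inserting the factor $1=4^q\,2^{-\sum a_i-\sum b_j}$ and then dropping the constraints on the totals, we get

$$
\sum_{a,b}p^{v(a,b)-1}
\le4^q\Big(\sum_{k\ge1}2^{-k}\Big)\Big(1+p\sum_{k\ge1}2^{-k}\Big)^{2n-1}\le4^qe^{2d}.
$$

There are $n$ starting rows, so Lemma 1 yields

$$
\mathbb E\|X\|^{2q}\le ne^{2d}(16eq)^q.
$$

Take $q=\lceil2d+3\log n\rceil$. By Markov's inequality,

$$
\mathbb P\big(\|X\|^2>16e^2q\big)\le ne^{2d-q}\le n^{-2}.
$$

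Finally, $q\le5(d+\log n)$ and $80e^2<625$. ∎

### A.2 Consistency of community detection

The remaining step is deterministic. Its first inequality is the usual residual argument for singular subspaces (Wedin, 1972), written out for this case.

**Lemma 3.** If $\delta:=8(2+\epsilon)K\|X\|^2/\sigma^2<1$, then the clusters returned by Algorithm 1 can be relabeled so that $\sum_k|G_k\setminus\widehat G_k|/n_k\le\delta$.

*Proof.* Let $\Pi$ and $\widehat\Pi$ be the orthogonal projections of $\mathbb R^n$ that average over the true communities and over the estimated clusters. The $K$-means costs of these partitions are $\|(I-\Pi)\widehat V\|_F^2$ and $\|(I-\widehat\Pi)\widehat V\|_F^2$.

The diagonal entries of $\widehat D$ are at least $\sigma-\|X\|\ge\sigma/2$. Also $\widehat V=A^T\widehat U\widehat D^{-1}$, and $(I-\Pi)P^T=0$ by (2). Hence

$$
\eta:=\|(I-\Pi)\widehat V\|_F=\|(I-\Pi)X^T\widehat U\widehat D^{-1}\|_F\le\frac{2\sqrt K\,\|X\|}{\sigma}.
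$$

Put $W=\widehat V\widehat V^T$. Near-optimality gives $\|(I-\widehat\Pi)W\|_F\le\sqrt{1+\epsilon}\,\eta$. Both $W$ and $\Pi$ are projections of rank $K$, so $\|(I-W)\Pi\|_F^2=K-\operatorname{tr}(W\Pi)=\eta^2$. Splitting $\Pi=W\Pi+(I-W)\Pi$, we obtain

$$
K-\operatorname{tr}(\widehat\Pi\Pi)=\|(I-\widehat\Pi)\Pi\|_F^2\le(\sqrt{1+\epsilon}+1)^2\eta^2\le2(2+\epsilon)\eta^2\le\delta. \tag{4}
$$

Let $n_{kl}=|G_k\cap\widehat G_l|$, and let $\pi(l)$ be a value of $k$ that maximizes $n_{kl}/n_k$. An average is at most a maximum, so (4) gives

$$
K-\delta\le\operatorname{tr}(\widehat\Pi\Pi)=\sum_{l:\,\widehat G_l\ne\emptyset}\ \sum_k\frac{n_{kl}}{|\widehat G_l|}\cdot\frac{n_{kl}}{n_k}\le\sum_{l=1}^K\frac{n_{\pi(l),l}}{n_{\pi(l)}}. \tag{5}
$$

In the last sum, the terms with a given value of $\pi(l)$ total at most $1$. The sum exceeds $K-1$, so $\pi$ takes all $K$ values and is a permutation. Relabel the clusters to make it the identity. Then (5) reads $\sum_k(1-n_{kk}/n_k)\le\delta$, which is the claim. ∎

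*Proof of Theorem 1.* On the event of Lemma 2, $\|X\|^2<625(1+C_0^{-1})d$. Hence $\delta<C_1Kd/\sigma^2\le1$, and Lemma 3 applies. ∎

### A.3 Exact recovery

This subsection is needed only for Theorem 2. Define

$$
H=\begin{pmatrix}0&X\\X^T&0\end{pmatrix},\qquad S=\begin{pmatrix}0&P\\P^T&0\end{pmatrix},\qquad L=\lceil\log n\rceil,\qquad\tau=100\sqrt{dL}.
$$

**Lemma 4.** If $d\ge2L$, then with probability at least $1-n^{-1}$ we have $\|H\|\le\tau/3$ and

$$
|(H^kS)_{xy}|\le p\tau^k\qquad\text{for all }k\ge1\text{ and all }x,y\in[2n]. \tag{6}
$$

*Proof.* On the event of Lemma 2, $\|H\|=\|X\|\le25\sqrt{3d/2}\le\tau/3$. Each column of $S$ has norm at most $p\sqrt n\le p\,3^L$, so (6) holds on this event for all $k>L$.

For $k\le L$, put $r=\lceil L/k\rceil$ and $q=kr$, so that $L\le q\le2L\le d$. Expand $\mathbb E[((H^kS)_{xy}/p)^{2r}]$ over lists of $2r$ walks in the bipartite graph, each making $k$ steps from $x$. The factors coming from $S/p$ are deterministic and lie in $[0,1]$.

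Read the $2q$ steps in order, and suppose that $\ell$ of them reach a vertex not seen before, counting $x$ as seen. These steps use distinct edges. In a nonzero term no edge occurs exactly once, so $\ell\le q$ and the term is at most $p^\ell$ in absolute value. Each of these $\ell$ steps has at most $n$ possible destinations. Each other step goes to a previously seen vertex different from the current one, so it has at most $\ell\le q$ possible destinations. Therefore

$$
\mathbb E\big[((H^kS)_{xy}/p)^{2r}\big]\le\sum_{\ell\le q}\binom{2q}{\ell}d^\ell q^{2q-\ell}\le(4dq)^q\le(8dL)^q.
$$

By Markov's inequality, (6) fails for this triple $(k,x,y)$ with probability at most $(8dL/\tau^2)^q\le e^{-7q}\le n^{-7}$. There are $4n^2L\le n^5$ such triples. Together with Lemma 2, the total failure probability is at most $2n^{-2}\le n^{-1}$. ∎

*Proof of Theorem 2.* Since $\sigma\le\|P\|_F\le d$ and $L\le2\log n$, the hypothesis gives

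$$
d\ge2L,\qquad \frac{\sqrt K\,d\tau}{\sigma^2}\le\frac1{20},\qquad\tau\le\frac{\sigma}{20}.
$$

Work on the event of Lemma 4. Let $u,v$ be corresponding columns of $\widehat U,\widehat V$, with singular value $s\ge\sigma-\tau$. The stacked vector $z=(u^T,v^T)^T$ satisfies $(sI-H)z=Sz$. As $\|H\|<s$,

$$
z-s^{-1}Sz=\sum_{k\ge1}s^{-k-1}H^kSz.
$$

By (6) and $\|z\|_1\le2\sqrt n$, each coordinate of the right side has absolute value at most

$$
\frac{2p\sqrt n\,\tau}{s(s-\tau)}\le\frac{4d\tau}{\sigma^2\sqrt n}\le\frac1{5\sqrt{Kn}}.
$$

The last $n$ coordinates of $s^{-1}Sz$ are $s^{-1}P^Tu$. Hence each row of $\widehat V$ lies within $1/(5\sqrt n)$ of the corresponding row of $Y=P^T\widehat U\widehat D^{-1}$. In particular $\|\widehat V-Y\|\le1/5$, and so $\sigma_K(Y)\ge4/5$.

By (2), the rows of $Y$ indexed by $G_k$ have a common value $y_k$. The $K\times K$ matrix $M$ with rows $\sqrt{n_k}\,y_k$ satisfies $M^TM=Y^TY$, so its singular values are at least $4/5$. Writing $\mathbf e_k$ for the standard basis vectors, we have for $k\ne l$

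$$
\|y_k-y_l\|=\Big\|M^T\Big(\frac{\mathbf e_k}{\sqrt{n_k}}-\frac{\mathbf e_l}{\sqrt{n_l}}\Big)\Big\|\ge\frac45\sqrt{\frac1{n_k}+\frac1{n_l}}\ge\frac8{5\sqrt n}.
$$

Thus two rows of $\widehat V$ are at distance at most $2/(5\sqrt n)$ if they belong to the same community, and at least $6/(5\sqrt n)$ otherwise.

In a minimum spanning tree, the path between two nodes of one community cannot contain an edge between communities, because that edge could be exchanged for the shorter direct edge. Each community therefore spans a subtree. The remaining $K-1$ edges are the longest, and deleting them leaves the true partition. ∎
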